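# Space-Filling Orderings for Dynamics–Decoupled Strings with Small Model Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamics–decoupling control lets each agent of a string choose its own damping and stiffness. With exact models, the order of the agents is immaterial. We ask how they should be ordered when the models are slightly wrong. We consider strings on a line that start in formation, have gains in a compact set and cancel their nominal dynamics. The model errors are additive, nonlinear and of small size $\epsilon$ in $C^2$. For potentials that are quadratic near their minimum, we show that the worst-case velocity disagreement is of order $\epsilon(1+\ell_1)$, where $\ell_1$ is the length of the path through the successive gain pairs. For independent, identically distributed errors, $n$ agents with random gains in order of arrival have root-mean-square disagreement of order at least $\epsilon\sqrt n$ for some error law. Sorting the agents along the Sierpiński curve of the gain plane reduces this to $O(\epsilon)$, uniformly in the number of agents, the gains, the error law, the time and the leader's motion. With a third free gain, no order achieves this in general. A potential that stiffens quadratically towards collision adds a term of order $n\epsilon^2$ in every order.

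## I. Introduction

A string of identical linear vehicles that regulate constant gaps from predecessor measurements alone amplifies disturbances [3]. Related obstructions hold for heterogeneous strings and under local communication [4], [5]. The usual remedies are information from the leader or a time headway, often combined with transmission of the predecessor's input [6].

Sabău, Morărescu, Buşoniu and Jadbabaie [1], building on the linear theory of [2], use the transmitted input to decouple the links of a heterogeneous nonlinear string. Each agent needs the model of its predecessor. It may then choose its damping gain and its collision-avoiding potential without consulting the others.

Heterogeneity has mainly been studied in two ways. One seeks guarantees for linear strings that hold in every order of the vehicles [7], [8]. The other prescribes a controller for each position, either with widely separated bandwidths [9] or with index-dependent gains and acceleration feedforward [10]. For uncertain nonlinear vehicles, funnel control gives safety and string stability using a time headway [11]. Recent experiments with constant gaps and mismatched vehicles handle amplification by limiting the length of the string [12].

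### A. Motivation and Scope of Work

In the architecture of [1], the gains belong to the agents. The only decision left to the formation is *the order in which they drive*. Does this order matter, and if so, which one is best?

With exact models, a string that starts in formation copies its leader in any order. With inexact models, each gap is still regulated accurately, but every corrective action is relayed to all the agents behind. The corrections can therefore accumulate in the velocities. We determine when they do. The order may depend on the gains, which are known, but not on the model errors, which are not.

### B. Contributions of the Paper

The results concern small errors and strings that start in formation, under the assumptions of Section II. The control law is that of [1], with one modification explained in Remark II.3. In items 1–3 the potentials are quadratic near their minimum.

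1. For worst-case errors, the velocity disagreement is determined, up to constants, by the length of the path through the gains.
2. For independent, identically distributed (i.i.d.) errors, sorting the agents by one scalar function of their own gains gives a size-independent mean-square bound for the nonlinear closed loop. The errors need not have zero mean, and their law need not be known.
3. Short steps between consecutive gains do not suffice for this bound, because the signed area enclosed by the path also matters. With three free gains, there are fleets for which every order fails.
4. A potential with negative third derivative at its minimum, such as the one used in [1], causes linear growth in $n$, even with identical controllers.

We know of no earlier result that obtains size independence by permuting arbitrarily tuned agents. Unlike [9], [10], our result prescribes no gains and covers unknown nonlinear dynamics.

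Several ideas are borrowed. It is familiar that relaying identical linear corrections amounts to following the leader. Space-filling orderings, and the bound on their squared steps, come from the travelling salesman literature [13], [14]. The role of signed area comes from rough path theory [15]. Our induction follows Davie [16], with means and variances treated separately as in stochastic sewing [17], [18]. We prove all the estimates of this kind that we use.

### C. Paper Organization

Section II states the problem, and Section III gives three preparatory lemmas. Section IV contains the main theorem and two results on its limits. Section V treats communication delays. Section VI gives an example and a frequency-domain counterpart.

## II. General Framework and Problem Statement

A *signal* is a continuous real function on $[0,\infty)$, and $\|\cdot\|_\infty$ is the supremum norm. For a random signal we put
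$$\|X\|_p=\sup_{t\ge0}\big(\mathbb E|X(t)|^p\big)^{1/p},\qquad p=1,2 .$$
In all three norms, convolution with a deterministic kernel is bounded by the $L^1$ norm of the kernel.

**Definition II.1.** An *Artificial Potential Function* (APF) is a $C^2$ function $V_k$ on $(0,\infty)$ that tends to infinity at both ends and has a single critical point $\delta_k$. Its *stiffness* is $\kappa_k=V_k''(\delta_k)$. Its *anharmonic force* is
$$N_k(x)=V_k'(\delta_k+x)-\kappa_kx .$$

### A. The String with Inexact Models

The agents $k=0,\dots,n$ obey
$$\dot y_k=v_k,\qquad \dot v_k=\hat f_k(v_k)+e_k(v_k)+u_k .\tag{1}$$
The continuous nominal models $\hat f_k$ are known. The errors $e_k$ are unknown members of
$$\mathcal E=\{e\in C^2(\mathbb R):\ |e|,|e'|,|e''|\le\epsilon\}.$$
The leader follows an arbitrary deterministic $C^1$ velocity profile $v_0$. With $z_k=y_{k-1}-y_k$ and $z_k^v=v_{k-1}-v_k$, the followers apply
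$$u_k=u_{k-1}+\beta_kz_k^v+V_k'(z_k)-\hat f_k(v_k)+\hat f_{k-1}(v_k+z_k^v).\tag{2}$$

**Assumption II.2.** The *gain pairs* $g_k=(\beta_k,\kappa_k)$ lie in a fixed compact square $Q\subset(0,\infty)^2$. There are $r>0$ and $\mu\ge\underline\mu\ge0$ such that, for all $k$, we have $\delta_k\ge2r$ and
$$-\mu x^2\le N_k(x)\le-\underline\mu x^2\qquad\text{for }|x|\le r .\tag{3}$$
The string starts in formation: $z_k(0)=\delta_k$ and $z_k^v(0)=0$.

Thus $\mu=0$ means that the APFs are quadratic near their minimum, and $\underline\mu>0$ means that they stiffen as the gap closes. Our upper bounds use only $|N_k(x)|\le\mu x^2$. Initial errors are excluded because they can accumulate even with exact models; compare [19].

**Remark II.3.** In [1], the last term of (2) is $\hat f_{k-1}(v_k)$, which leaves a residual coupling that is handled there by a Lipschitz-like bound. The law (2) uses the same information and cancels that coupling. For affine nominal models the two laws coincide, after shifting $\beta_k$ by the slope of $\hat f_{k-1}$. In particular, taking $\hat f_k=0$, all our lower bounds apply to the law of [1] as it stands.

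Throughout, $c$ and $C$ are positive constants that depend only on $Q$. We assume $0<\epsilon\le\epsilon_0$, where $\epsilon_0$ is sufficiently small and depends only on $Q$, $r$ and $\mu$.

### B. Measures of Velocity Disagreement

Define
$$W=\sup\Big\|\max_{k\le n}|v_k-v_0|\Big\|_\infty,\qquad S=\sup\Big\|\max_{k\le n}|v_k-v_0|\Big\|_2 .$$
Both suprema run over all leader profiles. In $W$ the supremum also runs over all $e_0,\dots,e_n\in\mathcal E$. In $S$ it also runs over all probability laws on $\mathcal E$, from which the errors are drawn independently. Note that $S$ is a supremum over time of a mean square, not a pathwise bound.

The order of the agents enters through
$$\Delta_k=g_{k+1}-g_k,\qquad \ell_1=\sum_{k=1}^{n-1}|\Delta_k|,\qquad \ell_2=\Big(\sum_{k=1}^{n-1}|\Delta_k|^2\Big)^{1/2}.$$

## III. The Distributed Architecture under Model Errors

### A. A First Look at the Closed Loop

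Put $x_k=z_k-\delta_k$, $d_k=e_k(v_k)$ and $\nu_k=N_k(x_k)$. Equations (1) and (2) give
$$\ddot x_k+\beta_k\dot x_k+\kappa_kx_k=d_{k-1}-d_k-\nu_k .\tag{4}$$

For $g=(\beta,\kappa)$ let $\chi_g(s)=s^2+\beta s+\kappa$. Let $P_g$ and $H_g$ be the causal convolutions with transfer functions $1/\chi_g$ and $s/\chi_g$. A subscript $k$ stands for $g_k$.

The kernels are entries of the exponential of a Hurwitz matrix that is affine in $g$. By compactness and variation of constants, they decay exponentially together with their first three derivatives in $g$, uniformly on $Q$. We write $H_g'[h]$ and $H_g''[h,h']$ for directional derivatives in $g$.

Let $C_0$ bound the $L^1$ norms of the kernels of $P_g$ and $H_g$. We require
$$C_0\epsilon\le\tfrac12,\qquad 4C_0\epsilon\le r,\qquad \max\{\epsilon,\ \mu\epsilon,\ 16C_0^2\mu\epsilon\}\le1 .$$

**Lemma III.1.** *The solution exists for all time, and*
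$$z_k\ge r,\qquad |x_k|+|z_k^v|\le C\epsilon,\qquad |\nu_k|\le\min\{\epsilon,C\mu\epsilon^2\}.$$
*The signal $w_k=v_{k-1}-H_kd_{k-1}$ depends on the errors only through $e_0,\dots,e_{k-1}$, and*
$$v_k=w_k+H_k(d_k+\nu_k),\qquad w_{k+1}=w_k-(H_{k+1}-H_k)d_k+H_k\nu_k .\tag{5}$$

*Proof.* We solve (4) successively for $k=1,2,\dots$, with $v_k=v_{k-1}-\dot x_k$. This shows that $v_k$ depends only on $e_0,\dots,e_k$. The initial conditions give
$$x_k=P_k(d_{k-1}-d_k-\nu_k),\qquad z_k^v=H_k(d_{k-1}-d_k-\nu_k).\tag{6}$$
As long as $|x_k|\le4C_0\epsilon$, we have $|\nu_k|\le16C_0^2\mu\epsilon^2\le\epsilon$. Then (6) gives $|x_k|,|z_k^v|\le3C_0\epsilon$. Hence the threshold $4C_0\epsilon$ is never reached, which proves global existence and the bounds. The identities (5) restate the second part of (6). ∎

There are therefore no collisions, in any order. Since $w_1-v_0$ and $v_k-w_k$ are $O(\epsilon)$, it remains to see how far $w_k$ moves from $w_1$. By (5), it moves only when the gains change or the APF is anharmonic.

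### B. An Ordering of the Gain Plane

For $i\le j$ put
$$g_{ij}=g_j-g_i,\qquad \mathbb G_{ij}=\sum_{i\le p<q<j}\Delta_p\otimes\Delta_q .$$
For $i\le l\le j$ we then have
$$\mathbb G_{ij}=\mathbb G_{il}+\mathbb G_{lj}+g_{il}\otimes g_{lj}.\tag{7}$$

We recall the Sierpiński curve. Assign to $[0,1]$ a fixed right isosceles triangle containing $Q$, and orient its hypotenuse. Suppose that a dyadic interval $I$ has been assigned a triangle $T_I$ with hypotenuse $a\to b$ and apex $o$. Cut $T_I$ along the altitude from $o$. Assign the piece with hypotenuse $a\to o$ to the left half of $I$, and the piece with hypotenuse $o\to b$ to the right half.

Let $\gamma_m$ be the path that traverses the hypotenuse of $T_I$ affinely on each dyadic $I$ of length $2^{-m}$. We have $\gamma_m(I)\subset T_I$ whenever $|I|\ge2^{-m}$, and $\operatorname{diam}T_I\le C|I|^{1/2}$. Hence $\gamma_m$ converges uniformly to a curve $\gamma$ that fills the initial triangle. The *key* of a gain pair is
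$$\tau(g)=\min\gamma^{-1}(g).$$
Write $\tau_k=\tau(g_k)$, and call the string *sorted* if $\tau_1\le\dots\le\tau_n$.

**Lemma III.2.** *In a sorted string, for all $i\le j$,*
$$|g_{ij}|^2+\sum_{k=i}^{j-1}|\Delta_k|^2+|\mathbb G_{ij}|\le C(\tau_j-\tau_i).$$

*Proof.* For an interval $J=[a,b]$, consider the signed area
$$\mathcal A_m(J)=\tfrac12\int_a^b(\gamma_m-\gamma_m(a))\wedge d\gamma_m .$$
If $J$ is divided into consecutive intervals $I_p$, over which $\gamma_m$ has increments $h_p$, then
$$\mathcal A_m(J)=\sum_p\mathcal A_m(I_p)+\tfrac12\sum_{p<q}h_p\wedge h_q .\tag{8}$$

Let $I$ be dyadic, of length $2^{-l}$. For every $m$, the increment of $\gamma_m$ over $I$ is at most $C|I|^{1/2}$. If $m\le l$, then $\gamma_m$ is affine on $I$ and $\mathcal A_m(I)=0$.

For $m\ge l$, passing from $\gamma_m$ to $\gamma_{m+1}$ adds the signed areas of the generation-$m$ triangles in $T_I$. A triangle to the left of its oriented hypotenuse has both pieces to the right of theirs, and conversely. These areas therefore have a common sign, which alternates with $m$. It follows that $|\mathcal A_m(I)|$ is either $0$ or the area of $T_I$, so it is at most $C|I|$.

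An interval $J$ with dyadic endpoints is a union of dyadic intervals $I_p$, with at most two of each length. Then $\sum_p|I_p|^{1/2}\le C|J|^{1/2}$. Thus the increment of $\gamma_m$ over $J$ is at most $C|J|^{1/2}$, and (8) gives $|\mathcal A_m(J)|\le C|J|$. By continuity, both bounds hold for every interval.

Now apply (8) to the division of $[\tau_i,\tau_j]$ at the points $\tau_k$, and let $m\to\infty$. This bounds the antisymmetric part of $\mathbb G_{ij}$. The increment bound controls $|g_{ij}|^2$ and each $|\Delta_k|^2$. It also controls the symmetric part, since
$$\mathbb G_{ij}+\mathbb G_{ij}^\top=g_{ij}\otimes g_{ij}-\sum_{k=i}^{j-1}\Delta_k\otimes\Delta_k .\qquad∎$$

### C. The Mean Effect of One Agent

For a signal $w$, a gain pair $g\in Q$ and an error $e\in\mathcal E$, let $D=D(w,g,e)$ be the bounded solution of
$$D=e(w+H_gD).$$
By contraction, $D$ exists, is unique, and is $2\epsilon$-Lipschitz in $w$ for the supremum norm. With $v=w+H_gD$, define the operator
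$$R=\big(I-e'(v)H_g\big)^{-1}e'(v).$$
The Neumann series bounds the inverse by $2$, and $R$ by $2\epsilon$. These bounds hold in each of our norms, also when $v$ and $e$ are random.

Fix a law on $\mathcal E$, and let a bar denote the average over $e$ alone. Put
$$F(w,g,e)[h]=-H_g'[h]D,$$
$$\Gamma(w,g)[h\otimes h']=-H_g''[h,h']\,\overline D-H_g'[h']\,\overline{R\,H_g'[h](D-\overline D)} ,$$
and extend $\Gamma$ linearly to all $2\times2$ matrices. The components of $F$ and $\Gamma$ are signals bounded by $C\epsilon$. The next lemma says that $\Gamma$ is the derivative of $\bar F$ when $g$ moves by $h$ and $w$ moves by $\bar F[h]$.

**Lemma III.3.** *Let $w$ be deterministic, let $X$ be a bounded random signal, and let $g,g+h\in Q$. Put $\lambda=\|X\|_2+|h|$. Then*
$$\|\bar F(w+X,g+h)-\bar F(w,g)\|_2+\|\Gamma(w+X,g+h)-\Gamma(w,g)\|_2\le C\epsilon\lambda .\tag{9}$$
*Moreover, for every $h'\in\mathbb R^2$,*
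$$\begin{aligned}&\big\|\mathbb E\bar F(w+X,g+h)[h']-\bar F(w,g)[h']-\Gamma(w,g)[h\otimes h']\big\|_\infty\\&\qquad\le C\epsilon|h'|\Big(\lambda^2+\big\|\mathbb EX-\bar F(w,g)[h]\big\|_\infty\Big).\end{aligned}\tag{10}$$

*Proof.* Take $e$ independent of $X$. Drop the subscript $g$, and mark by a tilde the quantities evaluated at $(w+X,g+h)$. Then
$$\xi:=\tilde v-v=X+(\tilde H-H)\tilde D+H(\tilde D-D),\qquad |\tilde D-D|\le\epsilon|\xi| .$$
Since $C_0\epsilon\le\frac12$, we obtain $\|\xi\|_2\le C\lambda$ and $\|\tilde D-D\|_2\le C\epsilon\lambda$.

Let $\psi$ be a random signal with $|\psi|\le1$. Subtracting the equations for $\tilde R\psi$ and $R\psi$ gives
$$\big(I-e'(v)H\big)(\tilde R\psi-R\psi)=\big(e'(\tilde v)-e'(v)\big)(\psi+\tilde H\tilde R\psi)+e'(v)(\tilde H-H)\tilde R\psi .$$
Hence $\|\tilde R\psi-R\psi\|_2\le C\epsilon\lambda$. Changing one factor at a time in $F$ and $\Gamma$ now proves (9), because averaging over $e$ does not increase $\|\cdot\|_2$.

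For (10), Taylor's formula gives
$$\tilde D-D=e'(v)\xi+r_1,\qquad \xi=X+H'[h]D+H(\tilde D-D)+r_2 ,$$
where $|r_1|\le\epsilon\xi^2$ and
$$r_2=(\tilde H-H-H'[h])D+(\tilde H-H)(\tilde D-D).$$
Both remainders are at most $C\epsilon\lambda^2$ in $\|\cdot\|_1$. Up to a remainder of that size, therefore, $\tilde D-D=R(X+H'[h]D)$. Consequently
$$\tilde F[h']-F[h']=-H''[h,h']D-H'[h']R\big(X+H'[h]D\big)+r_3,$$
with $\|r_3\|_1\le C\epsilon|h'|\lambda^2$.

Take expectations. Since $R$ depends only on $e$, we have $\mathbb E[RX]=\mathbb E[R\,\mathbb EX]$. Replacing $\mathbb EX$ by $\bar F[h]=-H'[h]\overline D$ produces $\Gamma[h\otimes h']$, at the cost of the last term in (10). ∎

## IV. Ordering Design

**Theorem IV.1.** *Consider the closed loop (1)–(2) under Assumption II.2, with $\epsilon\le\epsilon_0$. For every $n\ge1$ the following hold.*

**(A)** *In any order,*
$$c\big[\epsilon(1+\ell_1)+\underline\mu\,n\epsilon^2\big]\le W\le C\big[\epsilon(1+\ell_1)+\mu n\epsilon^2\big].$$

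**(B)** *In any order,*
$$S\ge c\big[\epsilon(1+\ell_2)+\underline\mu\,n\epsilon^2\big].$$

**(C)** *If the string is sorted, then*
$$S\le C\big[\epsilon+\mu n\epsilon^2\big].$$

*In particular, for APFs that are quadratic near their minimum ($\mu=0$), every sorted string satisfies $S\le C\epsilon$, whatever its length and its gains in $Q$.*

*Proof.* **(A)** For the upper bound, sum the second identity in (5). The kernel of $H_{k+1}-H_k$ has $L^1$ norm at most $C|\Delta_k|$, while $|d_k|\le\epsilon$ and $|\nu_k|\le C\mu\epsilon^2$.

For the lower bound, take constant errors $e_k\equiv\epsilon\sigma_k$ with $\sigma_k=\pm1$. Let $\mathcal L$ be the Laplace transform at $s\in\{1,2\}$, and put $Z=\mathcal L(v_0-v_n)$. Then $|Z|\le W$. By (6), $Z=Z_1+Z_2$, where
$$Z_1=\epsilon\sum_{k=0}^n\sigma_kb_k,\qquad Z_2=\sum_{k=1}^n\frac{s}{\chi_k}\,\mathcal L(-\nu_k).$$
Here $b_0=1/\chi_1$, $b_n=-1/\chi_n$, and
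$$b_k=-\frac{(\beta_{k+1}-\beta_k)s+\kappa_{k+1}-\kappa_k}{\chi_k\chi_{k+1}},\qquad 1\le k<n .$$
Thus $b_0\ge c$ and $|b_k(1)|+|b_k(2)|\ge c|\Delta_k|$.

By (3), every term of $Z_2$ is nonnegative. If $\sigma_k\ne\sigma_{k-1}$, then (6) and $|\nu_k|\le\epsilon$ give $|s\mathcal Lx_k|\ge\epsilon/\chi_k$. Jensen's inequality for the probability measure $se^{-st}dt$ then gives $s\mathcal L(x_k^2)\ge c\epsilon^2$. Hence
$$Z_2\ge c\,\underline\mu\,\epsilon^2\,\#\{k:\sigma_k\ne\sigma_{k-1}\}.\tag{11}$$

Choosing $\sigma_kb_k=|b_k|$, at the better of the two values of $s$, gives $W\ge c\epsilon(1+\ell_1)$. Choosing alternating signs, with the overall sign such that $Z_1\ge0$, gives $W\ge c\underline\mu n\epsilon^2$.

**(B)** Let the $\sigma_k$ be independent fair signs. Minkowski's inequality gives $\mathbb EZ^2\le S^2$. Since $Z\ge Z_1$ and $Z_1$ is symmetric,
$$\mathbb EZ^2\ge\tfrac12\mathbb EZ_1^2=\tfrac12\epsilon^2\sum_kb_k^2 .$$
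For one of the two values of $s$, this is at least $c\epsilon^2(1+\ell_2^2)$. Also, $\mathbb EZ=\mathbb EZ_2\ge c\underline\mu n\epsilon^2$ by (11).

**(C)** Fix the leader profile and the law of the errors. Define the additive quantity
$$\omega_{ij}=\tau_j-\tau_i+(j-i)\mu\epsilon,\qquad 1\le i\le j\le n .$$
By Lemma III.2, $|g_{ij}|^2+|\mathbb G_{ij}|\le C\omega_{ij}$. Also, $\omega_{k,k+1}\le2$.

*Step 1: one agent.* The first identity in (5) says that $d_k=D(w_k+H_k\nu_k,g_k,e_k)$. Expanding $H_{k+1}-H_k$ in the second identity, and using the Lipschitz bound for $D$, we obtain
$$w_{k+1}=w_k+F(w_k,g_k,e_k)[\Delta_k]+\rho_k,\qquad \|\rho_k\|_\infty\le C\epsilon\big(|\Delta_k|^2+\mu\epsilon\big).\tag{12}$$
This holds in any order.

Let $\mathbb E_i$ denote expectation with $e_0,\dots,e_{i-1}$ fixed, so that $w_i$ is deterministic. Write $\bar F_i=\bar F(w_i,g_i)$ and $\Gamma_i=\Gamma(w_i,g_i)$, and put
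$$X_{ij}=w_j-w_i,\qquad m_{ij}=\mathbb E_iX_{ij},\qquad J_{ij}=m_{ij}-\bar F_i[g_{ij}]-\Gamma_i[\mathbb G_{ij}].$$
With suprema over $t$ and over $e_0,\dots,e_{i-1}$, define
$$A_{ij}=\sup|J_{ij}(t)|,\qquad B_{ij}=\sup\mathbb E_i|X_{ij}(t)-m_{ij}(t)|^2,$$
$$\Theta_{ij}=\max\{A_{ij}/\epsilon,\ B_{ij}/\epsilon^2\}.$$
Clearly $\Theta_{ii}=0$. By (12), $J_{k,k+1}=\mathbb E_k\rho_k$ and $\|X_{k,k+1}\|_\infty\le C\epsilon\,\omega_{k,k+1}^{1/2}$. Hence there is $K>0$, depending only on $Q$, such that
$$\Theta_{k,k+1}\le K\omega_{k,k+1}.\tag{13}$$

*Step 2: joining two stretches.* Let $i\le l\le j$ and $\omega=\omega_{ij}\le1$. Suppose that $\Theta_{il}\le3K\omega_{il}$ and $\Theta_{lj}\le3K\omega_{lj}$. We show that
$$\Theta_{ij}\le\Theta_{il}+\Theta_{lj}+K_1\omega^{3/2},\tag{14}$$
where $K_1$ depends only on $Q$. All norms in this step are taken under $\mathbb E_i$.

The hypothesis on $\Theta_{il}$ gives
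$$\|X_{il}\|_2\le C\epsilon\,\omega^{1/2},\qquad \|m_{il}-\bar F_i[g_{il}]\|_\infty\le C\epsilon\,\omega .\tag{15}$$
Lemma III.3 therefore applies with $w=w_i$, $X=X_{il}$, $h=g_{il}$ and $\lambda\le C\omega^{1/2}$. From $m_{ij}=m_{il}+\mathbb E_im_{lj}$ and (7),
$$\begin{aligned}J_{ij}={}&J_{il}+\mathbb E_iJ_{lj}+(\mathbb E_i\Gamma_l-\Gamma_i)[\mathbb G_{lj}]\\&+\Big(\mathbb E_i\bar F_l[g_{lj}]-\bar F_i[g_{lj}]-\Gamma_i[g_{il}\otimes g_{lj}]\Big).\end{aligned}$$
The third term is at most $C\epsilon\omega^{3/2}$ by (9). So is the fourth, by (10) and (15). Thus
$$A_{ij}\le A_{il}+A_{lj}+C\epsilon\,\omega^{3/2}.$$

For the variance, write
$$X_{ij}-m_{ij}=\big[X_{lj}-m_{lj}\big]+\big[(X_{il}-m_{il})+(m_{lj}-\mathbb E_im_{lj})\big].$$
At each time the two brackets are orthogonal: the first has zero $\mathbb E_l$-mean, and the second depends only on $e_0,\dots,e_{l-1}$. Moreover,
$$m_{lj}-\bar F_i[g_{lj}]=(\bar F_l-\bar F_i)[g_{lj}]+\Gamma_l[\mathbb G_{lj}]+J_{lj}$$
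is at most $C\epsilon\omega$ in $\|\cdot\|_2$, by (9) and the hypothesis on $\Theta_{lj}$. As $\bar F_i[g_{lj}]$ is deterministic, it follows that $\|m_{lj}-\mathbb E_im_{lj}\|_2\le C\epsilon\omega$. Therefore
$$B_{ij}\le B_{lj}+\big(B_{il}^{1/2}+C\epsilon\omega\big)^2\le B_{il}+B_{lj}+C\epsilon^2\omega^{3/2}.$$
This proves (14).

*Step 3: induction.* Put $M=\max\{1,7K_1/K\}$ and $\omega_*=M^{-2}$. We claim that
$$\Theta_{ij}\le K\big(\omega_{ij}+M\omega_{ij}^{3/2}\big)\le2K\omega_{ij}\qquad\text{whenever }\omega_{ij}\le\omega_* .\tag{16}$$
We use induction on $j-i$. The cases $j-i\le1$ follow from Step 1.

Let $j-i\ge2$ and $\omega=\omega_{ij}\le\omega_*$. Take the largest $l\in[i,j-1]$ with $\omega_{il}\le\omega/2$. Then also $\omega_{l+1,j}\le\omega/2$. The stretches $(i,l)$ and $(l+1,j)$ are shorter than $(i,j)$, so they satisfy (16).

Join $(i,l)$ to $(l,l+1)$ by (13) and (14). Since $K_1\omega_*^{1/2}\le K$, the result satisfies $\Theta_{i,l+1}\le3K\omega_{i,l+1}$. It can therefore be joined to $(l+1,j)$. The two applications of (14) give
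$$\Theta_{ij}\le K\omega+2KM(\omega/2)^{3/2}+2K_1\omega^{3/2}\le K\big(\omega+M\omega^{3/2}\big),$$
because $2^{-1/2}+2/7<1$. This proves (16).

*Step 4: the whole string.* By (16) and Step 1, $\mathbb E_i|X_{ij}(t)|^2\le C\epsilon^2$ whenever $\omega_{ij}\le\omega_*$ or $j=i+1$. Starting from any $i$, alternate between a maximal stretch of the first kind and a single step. Each complete round uses more than $\omega_*$ of the total $\omega_{1n}\le1+\mu n\epsilon$. The triangle inequality gives
$$\big(\mathbb E_i|X_{in}(t)|^2\big)^{1/2}\le L:=C(\epsilon+\mu n\epsilon^2)$$
for all $i$, all $t$ and all $e_0,\dots,e_{i-1}$.

Finally, fix $t$ and write $w_i-w_1=\mathbb E_iX_{1n}-\mathbb E_iX_{in}$. The second term is bounded by $L$. The first is a martingale in $i$, so Doob's inequality bounds the root mean square of its maximal absolute value by $2L$. Since $w_1-v_0$ and $v_i-w_i$ are $O(\epsilon)$, part (C) follows. ∎

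**Remark IV.2.** Let $\mu=0$. Suppose that the gains are drawn independently and uniformly from $Q$, and that the agents drive in order of arrival. By the law of large numbers, almost surely $\ell_1\ge cn$ and $\ell_2^2\ge cn$ for large $n$. After sorting, Lemma III.2 gives $\ell_2\le C$, and hence $\ell_1\le C\sqrt n$. The theorem yields the following comparison.

| Order | $W$ | $S$ |
|---|---|---|
| Arrival | of order $\epsilon n$ | at least $c\epsilon\sqrt n$ |
| Sorted | at most $C\epsilon\sqrt n$ | of order $\epsilon$ |

The rate $\epsilon\sqrt n$ for $W$ cannot be improved for all fleets, since gains on a square grid have $\ell_1\ge c\sqrt n$ in every order. For $S$, sorting is optimal up to a constant for every fleet, by (B) and (C). This remains true whenever $\underline\mu\ge\mu/2$.

**Remark IV.3.** An agent's key depends only on its own gains. A sorted string remains sorted when an agent leaves. A newcomer has a place in it that requires no retuning or reordering of the others.

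### A. The Role of the Signed Area

Part (B) suggests that any order with bounded $\ell_2$ might suffice. This is false. The reason is the classical commutator effect of small loops.

**Proposition IV.4.** *Let $\mu=0$. For every sufficiently small $\epsilon$, there are strings with arbitrarily small $\ell_2$, and with gains arbitrarily close to one another, for which $S\ge c$. The constant $c$ does not depend on $\epsilon$.*

*Proof.* Take $v_0(t)=t$ and $e_k(v)=\epsilon\sigma_k\sin v$, with independent fair signs. Let $g$ be the centre of $Q$, let $\mathbf b_1,\mathbf b_2$ be the coordinate vectors, and let $U$ have transfer function $s/\chi_g^2$. Then $H_g'[\mathbf b_1]=-\partial_tU$ and $H_g'[\mathbf b_2]=-U$.

Uniformly in $w$, we have $D=\epsilon\sigma\sin w+O(\epsilon^2)$ and $R=\epsilon\sigma\cos w+O(\epsilon^2)$. Hence
$$\Gamma(w,g)[\mathbf b_1\otimes\mathbf b_2-\mathbf b_2\otimes\mathbf b_1]=\epsilon^2\Omega(w)+O(\epsilon^3),$$
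where
$$\Omega(w)=\partial_tU(\cos w\cdot U\sin w)-U(\cos w\cdot\partial_tU\sin w).$$
The map $\Omega$ is bounded and Lipschitz for the supremum norm. By the product rule, $\Omega(v_0)=-U(\sin t\cdot U\sin t)$. This signal is not zero, since it is asymptotic to $-t^8/8064$ as $t\to0$.

Let a path $q$ run $m$ times counterclockwise around a square of side $\eta\le\epsilon^3$, starting from its corner $g$. Fix $e_0$ and solve
$$d\bar w=\bar F(\bar w,q)[dq]$$
from $w_1=v_0+O(\epsilon)$. By (9), this is a Lipschitz differential equation for the bounded signal $\bar w-v_0$.

During a lap that starts at $w$, (9) gives $\bar w-w=\bar F(w,g)[q-g]+O(\eta^2)$. Integrating (10) around the square shows that the lap changes $w$ by
$$\eta^2\,\Gamma(w,g)[\mathbf b_1\otimes\mathbf b_2-\mathbf b_2\otimes\mathbf b_1]+O(\eta^3)=\eta^2\epsilon^2\big(\Omega(w)+O(\epsilon)\big).$$
Take $m$ large, and choose $\eta$ so that $m\eta^2\epsilon^2=c_0$. Every lap then starts within $C(c_0+\epsilon)$ of $v_0$. The total change is therefore $c_0\big(\Omega(v_0)+O(c_0+\epsilon)\big)$. For a small constant $c_0$, its norm is at least $c$.

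Now place $g_1,\dots,g_n$ at equal distances along $q$, including all corners, and let $n\to\infty$ with $q$ fixed. Then $\ell_2^2=O(1/n)$. The recursion (12) is the Euler scheme for $\bar w$, with two perturbations. The remainders sum to $O(1/n)$. The terms $(F-\bar F)[\Delta_k]$ are martingale differences, so their partial sums are $O(n^{-1/2})$ in $\|\cdot\|_2$.

By (9) and the discrete Gronwall inequality, $w_n$ converges in $\|\cdot\|_2$ to the endpoint of $\bar w$. The fixed value of $e_0$ has probability $1/2$, so $S\ge c$ for large $n$. ∎

### B. A Third Independent Gain

**Proposition IV.5.** *Let $\mu=0$, and add integral action $\iota_k\int_0^tx_k$ to (2). Let the triples $(\beta_k,\kappa_k,\iota_k)$ form a regular grid of $n=m^3\ge8$ points in a fixed compact cube of positive gains with $\iota<\beta\kappa$. For small $\epsilon$, every order of the agents has*
$$S\ge c\,\epsilon\,n^{1/6},$$
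*where $c$ depends only on the cube.*

*Proof.* Replace $\chi_g$ by $s^2+\beta s+\kappa+\iota/s$. The transfer functions $1/\chi_g$ and $s/\chi_g$ are still strictly proper and uniformly stable, so Lemma III.1 holds. The values of $\chi_g$ at $s=1,2,3$ determine the triple through an invertible affine map. The proof of (B), with these three values, gives $S\ge c\epsilon\ell_2$. Distinct grid points are at least $cn^{-1/3}$ apart, so $\ell_2^2\ge cn^{1/3}$. ∎

## V. Compensated Time Delays

For a communication delay $\theta$, the mechanism of [1] feeds forward $u_{k-1}(t-\theta)$ and regulates
$$z_k(t)=y_{k-1}(t-\theta)-y_k(t),\qquad z_k^v=\dot z_k .$$
We make the same substitutions in (2).

**Proposition V.1.** *Replace the initial conditions of Assumption II.2 by $z_k(k\theta)=\delta_k$ and $z_k^v(k\theta)=0$. Then Theorem IV.1 holds for the delayed string, with the same constants, when $v_k(t)-v_0(t)$ is replaced by $v_k(t+k\theta)-v_0(t)$.*

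*Proof.* The functions $\hat f_k$ and $e_k$ do not depend on time. Hence the signals $y_k(t+k\theta)$ and $u_k(t+k\theta)$ satisfy the undelayed equations (1)–(2), and they start in formation. ∎

These initial conditions hold, for example, if the string has cruised in formation until time $0$ at a speed where all the errors vanish.

## VI. An Example and Further Considerations

### A. The Choice of Potential

The example in [1] uses the potential
$$V=\ln\varrho^2+100/\varrho^2,\qquad \varrho=\sqrt{1+z^2}-1 ,$$
where we have set the smoothing parameter to $1$, which reproduces the gap of $10.95$ m reported there. Direct differentiation gives
$$\delta=\sqrt{120},\qquad V''(\delta)\approx0.0397,\qquad V'''(\delta)\approx-0.0197 .$$
Thus (3) holds for small $r$, with $\underline\mu=0.009$ and $\mu=0.011$. Even when all the controllers are identical, Theorem IV.1 shows that $W$ and $S$ are both of order $\epsilon+n\epsilon^2$.

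In contrast, for $\delta\ge2r$ the function
$$V(z)=\frac\kappa2(z-\delta)^2+\frac{\max\{\delta-r-z,0\}^3}{z}$$
is an APF with $\mu=0$. It keeps the barrier against collisions and removes the term $n\epsilon^2$.

### B. The Head-to-Tail Frequency Response

The lower bounds in Theorem IV.1 use the transient caused by constant errors. The order also governs the classical string stability gain about an exact equilibrium.

Suppose that $e_k(v^*)=0$ and $e_k'(v^*)=-\alpha_k$, where $|\alpha_k|\le\epsilon$. Linearizing (6) about cruising at $v^*$ gives the transfer function from $v_0$ to $v_n$:
$$T=\prod_{k=1}^n\frac{1+\alpha_{k-1}H_k}{1+\alpha_kH_k}.$$
Put $Y=\ln\|T\|_{\mathcal H_\infty}$. Since $T(0)=1$, we have $Y\ge0$.

**Proposition VI.1.** *For small $\epsilon$ and i.i.d. slopes $\alpha_k$,*
$$\mathbb EY^2\le C\epsilon^2(1+\ell_2^2).$$
*For $\alpha_k=\epsilon\sigma_k$ with independent fair signs, the reverse inequality holds with $c$ in place of $C$. Some choice of signs gives $Y\ge c\epsilon\ell_1$.*

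*Proof.* Regard $\psi_k(\alpha)=\ln|1+\alpha H_k(\mathrm i\zeta)|$ as a function of the frequency $\zeta\in\mathbb R$, and put $\psi_0=\psi_{n+1}=0$. Then
$$\ln|T(\mathrm i\zeta)|=\sum_{k=0}^n\big(\psi_{k+1}(\alpha_k)-\psi_k(\alpha_k)\big).$$
The terms are independent, and their means telescope to zero. In the Hilbert space $W^{1,2}(\mathbb R)$, the two end terms have norm at most $C\epsilon$, and the others have norm at most $C\epsilon|\Delta_k|$. Orthogonality of the centred terms and the embedding $W^{1,2}\subset L^\infty$ give the upper bound.

For $\alpha_k=\epsilon\sigma_k$, the parts that are even in $\sigma_k$ telescope. What remains is $\sum_k\sigma_ka_k(\zeta)$, where
$$a_k=\epsilon\operatorname{Re}(H_{k+1}-H_k)(\mathrm i\zeta)+O(\epsilon^2|\Delta_k|),\qquad 1\le k<n,$$
and $|a_0(1)|\ge c\epsilon$. Now
$$\frac{\zeta^2}{\operatorname{Re}H_g(\mathrm i\zeta)}=\frac{\zeta^4}{\beta}+\Big(\beta-\frac{2\kappa}\beta\Big)\zeta^2+\frac{\kappa^2}\beta .$$
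So $g$ is a Lipschitz function of the values of $\operatorname{Re}H_g(\mathrm i\zeta)$ at $\zeta=1,2,3$. Hence $\sum_{\zeta=1}^3|a_k(\zeta)|\ge c\epsilon|\Delta_k|$. At each of these frequencies, symmetry gives $\mathbb EY^2\ge\frac12\sum_ka_k^2$, and a suitable choice of signs gives $Y\ge\sum_k|a_k|$. Taking the best of the three frequencies proves both lower bounds. ∎

For example, two distinct designs in alternation can have a head-to-tail gain of at least $e^{c'\epsilon n}$, where $c'$ depends on the designs. In a sorted string with i.i.d. slopes, the logarithm of this gain is $O(\epsilon)$ in root mean square.

## VII. Conclusions

For the decoupling law (2), small model errors accumulate along a string that starts in formation through changes of gain between neighbours and through the anharmonicity of the potentials. A potential that is quadratic near its minimum removes the second effect. For i.i.d. errors, sorting along the Sierpiński curve keeps the first effect bounded in mean square, for any number of agents with two free gains each. No ordering does so in general for worst-case errors or for three free gains.

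Our analysis does not cover large errors, errors in the input gain or time-varying delays. It also leaves open the upper bounds for the unmodified law of [1] when the nominal models are not affine.
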